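# Strong duality for the standard quadratic optimization problem on a cone: one identity for three duals

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the minimization of a quadratic form over a compact base of a pointed, closed, convex cone in $\mathbb R^n$ with nonempty interior. Flores-Bazán, Cárcamo and Caro showed that, for each of three Lagrangian duals, strong duality is equivalent to copositivity of the Hessian on a corresponding cone. We derive the three equivalences from one algebraic identity, in which the optimal multipliers appear explicitly. The proof uses no separation theorem, conjugate function, constraint qualification or general duality result. The hidden convexity and the S-lemma established by those authors follow in a few lines.

**Keywords** Quadratic programming · copositivity · strong duality · hidden convexity · S-lemma

**Mathematics Subject Classification** 90C20 · 90C26 · 90C46

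## 1 Introduction

Throughout, $A$ is a real symmetric $n\times n$ matrix, $C\subseteq\mathbb R^n$ is a pointed, closed, convex cone with nonempty interior, and $e$ is an interior point of $C^*\doteq\{y:\ y^\top x\ge0,\ \forall\,x\in C\}$. We study the problem

$$\mu\doteq\min\Big\{f(x)\doteq\tfrac12x^\top Ax:\ e^\top x=1,\ x\in C\Big\}.\tag{1}$$

For $C=\mathbb R^n_+$ and $e=(1,\dots,1)^\top$ this is the standard quadratic optimization problem of Bomze [2].

One may dualize both constraints of (1), only the conic constraint, or only the equation. The main result of Flores-Bazán, Cárcamo and Caro [7, Theorems 4.2, 4.3 and 4.5] says that strong duality holds exactly when $A$ is copositive on $\mathbb R^n$, on $e^\perp$, or on $C$, respectively. The last two conditions are also characterized there by convexity properties.

The proof in [7], the only one we know of the whole result, follows two separate routes. The first two duals are handled by a Farkas-type theorem for infinitely many convex constraints [6]. Applying it requires conjugate functions and a closedness criterion for sums of cones, and the first dual needs a further separation argument. For the third dual, a joint range is shown to be closed and is compared with the epigraph of the value function, and the dual objective is computed case by case. According to [7], that computation was made for the orthant in [3, Theorem 4] with the Frank–Wolfe theorem. Characterizations of the third kind were later obtained for positively homogeneous data in [8].

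Our purpose is to replace both routes by the identity (5) below, which is checked by expanding two squares. It gives sufficiency for all three duals, and necessity follows by restricting the Lagrangian to a ray. The only existence theorem needed is that a continuous function attains its minimum on a nonempty compact set.

The ingredients are known. Let $\bar x$ solve (1).

- Copositivity of $A-2\mu ee^\top$ is due to Bomze for the orthant (see [9, Theorem 2.1]), and appears for general $C$ in [7, Section 3].
- The inclusion $A\bar x-2\mu e\in C^*$ is the first-order optimality condition. For the orthant it is a classical property of zeros of copositive matrices, see [1,5] and [9, Lemma 3.4]. For general $C$ it is obtained through contingent cones in [7, Theorem 5.1].
- Expansions related to the two halves of (5) occur in the proofs of Theorem 4.3, Theorem 5.2 and Proposition 5.1 of [7]. Related matrix decompositions are used in [9] for the doubly nonnegative relaxation.
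- A joint range is described by scaling a minimizer in [4, Proposition 2.1].

Our contribution is the observation that these elementary facts, once combined in (5), prove the whole result by themselves. Each of them is proved below.

Section 2 introduces the three duals, and Section 3 establishes the identity. Section 4 deduces the three characterizations, and then the remaining structural results and the S-lemma of [7, Theorems 4.4 and 4.6].

## 2 Notation and preliminaries

The matrix $A$ is *copositive* on a cone $P$ when $f\ge0$ on $P$. For $P=\mathbb R^n$ we write $A\succcurlyeq0$. Put

$$g(x)\doteq e^\top x-1,\qquad X\doteq\{x:\ g(x)=0\},\qquad K\doteq X\cap C,\qquad e^\perp\doteq\{v:\ e^\top v=0\}.$$

As $C^*$ contains a closed ball of some radius $\varepsilon>0$ about $e$, we have $e^\top x\ge\varepsilon\|x\|$ on $C$. Hence $K$ is nonempty, convex and compact, and $C=\bigcup_{t\ge0}tK$. From now on we fix $\bar x\in K$ with $f(\bar x)=\mu$.

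As in [7], let $J\doteq-C^*$, and let $\mathbb R^{(J)}_+$ be the set of finitely supported families $\lambda=(\lambda_j)_{j\in J}$ of nonnegative numbers. The three duals are

$$\nu_0\doteq\sup_{\alpha\in\mathbb R}\ \inf_{x\in C}\big\{f(x)+\alpha g(x)\big\},\tag{2}$$

$$\nu_1\doteq\sup_{\lambda\in\mathbb R_+^{(J)}}\ \inf_{x\in X}\Big\{f(x)+\sum_{j\in J}\lambda_j\,j^\top x\Big\},\tag{3}$$

$$\nu_2\doteq\sup_{(\alpha,\lambda)\in\mathbb R\times\mathbb R_+^{(J)}}\ \inf_{x\in\mathbb R^n}\Big\{f(x)+\alpha g(x)+\sum_{j\in J}\lambda_j\,j^\top x\Big\}.\tag{4}$$

In each case we call the function in braces the *Lagrangian*, and the set over which it is minimized its *domain*. *Strong duality* means that the supremum equals $\mu$ and is attained.

Every Lagrangian is at most $\mu$ at $\bar x$, which lies in all three domains. Thus strong duality holds if and only if some multiplier makes the Lagrangian at least $\mu$ on its whole domain.

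## 3 The Lagrangian revisited: one identity for three duals

Define

$$h(x)\doteq f(x)-\mu(e^\top x)^2,\qquad s\doteq\nabla h(\bar x)=A\bar x-2\mu e.$$

**Lemma 3.1** *We have $h\ge0$ on $C$ and $s\in C^*$. Moreover, for every $x\in\mathbb R^n$,*

$$f(x)-2\mu g(x)-\mu\;=\;h(x)+\mu\,g(x)^2\;=\;s^\top x+f(x-\bar x).\tag{5}$$

*Proof* On $K$ we have $h=f-\mu\ge0$, so $h\ge0$ on $C$ by homogeneity. Since $h(\bar x)=0$, for $y\in C$ and $t>0$ we get

$$0\le t^{-1}h(\bar x+ty)=s^\top y+t\,h(y).$$

Letting $t\downarrow0$ gives $s\in C^*$. Finally,

$$g(x)^2=(e^\top x)^2-2e^\top x+1,\qquad f(x-\bar x)=f(x)-\bar x^\top Ax+\mu,$$

so each member of (5) equals $f(x)-2\mu\,e^\top x+\mu$. □

Since $-s\in J$, we may define $\lambda^*\in\mathbb R_+^{(J)}$ by $\lambda^*_{-s}=1$ and $\lambda^*_j=0$ for $j\ne-s$. The equality of the outer members of (5) then reads

$$f(x)-2\mu g(x)+\sum_{j\in J}\lambda_j^*\,j^\top x=\mu+f(x-\bar x),\qquad\forall\,x\in\mathbb R^n.\tag{6}$$

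Necessity comes from the usual ray argument, which is also the one used in [7].

**Lemma 3.2** *If $A$ is not copositive on $C$ (respectively $e^\perp$, $\mathbb R^n$), then $\nu_0$ (respectively $\nu_1$, $\nu_2$) equals $-\infty$.*

*Proof* Take $v$ in the cone in question with $f(v)<0$. The ray $\bar x+tv$, $t\ge0$, lies in the corresponding domain. Along it, for any multiplier, the Lagrangian is a quadratic polynomial in $t$ with leading coefficient $f(v)$, and so tends to $-\infty$. □

## 4 The characterizations: strong duality, hidden convexity and S-lemma

In all statements of this section, $A$, $C$ and $e$ satisfy the assumptions made at the start of Section 1.

### 4.1 Strong duality for the dual (4)

**Theorem 4.1** ([7, Theorem 4.2]) *For problem (1), these conditions are equivalent:*

(a) *$A\succcurlyeq0$;*

(b) *$A\succcurlyeq0$, and strong duality holds with respect to (3);*

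(c) *strong duality holds with respect to (4).*

*Proof* If $A\succcurlyeq0$, the left side of (6) is at least $\mu$ on $\mathbb R^n$, which gives (c). Restricting to $X$, where $g=0$, gives (b). Conversely, (b) contains (a), and (c) implies (a) by Lemma 3.2. □

### 4.2 Strong duality for the dual (3)

**Theorem 4.2** ([7, Theorem 4.3]) *For problem (1), these conditions are equivalent:*

(a) *$A$ is copositive on $e^\perp$;*

(b) *strong duality holds with respect to (3);*

(c) *$f$ is convex on $X$;*

(d) *$f$ is convex on $K$.*

*When they hold, all local solutions of (1) are global.*

*Proof* (a) ⇔ (b): For $x\in X$ we have $g(x)=0$ and $x-\bar x\in e^\perp$. So (a) implies (b) by (6). The converse is Lemma 3.2.

(a) ⇒ (c): Apply to $x,y\in X$ and $t\in[0,1]$ the identity

$$(1-t)f(x)+tf(y)-f\big((1-t)x+ty\big)=t(1-t)f(y-x),\tag{7}$$

which holds for every quadratic form.

(c) ⇒ (d): This holds because $K$ is a convex subset of $X$.

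(d) ⇒ (a): Rescale a nonzero interior point of $C$ to obtain $x\in K\cap\operatorname{int}C$. Given $v\in e^\perp$, the point $y=x+\delta v$ lies in $K$ for small $\delta>0$. Then (7) with $t=\frac12$ yields $f(v)\ge0$.

The last assertion follows from (d), since local minimizers of a convex function on a convex set are global. □

### 4.3 Strong duality for the dual (2)

Put $F\doteq(g,f)$ and $\mathcal F\doteq F(C)+\mathbb R_+(0,1)$.

**Theorem 4.3** ([7, Theorem 4.5]) *For problem (1), these conditions are equivalent:*

(a) *$A$ is copositive on $C$, that is, $\mu\ge0$;*

(b) *strong duality holds with respect to (2);*

(c) *$\mathcal F$ is convex.*

*Proof* The two forms of (a) agree because $K$ generates $C$.

(a) ⇔ (b): If $\mu\ge0$, Lemma 3.1 gives

$$f(x)-2\mu g(x)=\mu+h(x)+\mu\,g(x)^2\ge\mu,\qquad\forall\,x\in C,\tag{8}$$

which proves (b). The converse is Lemma 3.2.

(a) ⇔ (c): If $x\in C$ and $a=g(x)$, then $a\ge-1$, and $h(x)\ge0$ says that $f(x)\ge\mu(1+a)^2$. For each $a\ge-1$, the point $x=(1+a)\bar x\in C$ has $g(x)=a$ and gives equality. Hence, whatever the sign of $\mu$,

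$$\mathcal F=\{(a,r):\ a\ge-1,\ r\ge\mu(1+a)^2\}.\tag{9}$$

This set is convex exactly when $\mu\ge0$. □

**Remark 4.1** The proofs show that each dual value is either $\mu$ or $-\infty$. In the first case an optimal multiplier is $-2\mu$ for (2), $\lambda^*$ for (3), and $(-2\mu,\lambda^*)$ for (4). In particular, a single one of the constraints indexed by $J$ suffices.

### 4.4 The value function, the dual objective and the S-lemma

The proof of the main result is now complete. The next statement is a step towards Theorem 4.3 in [7], whereas here it is a by-product. Let

$$\psi(a)\doteq\inf\{f(x):\ x\in C,\ g(x)=a\},\qquad\theta(\alpha)\doteq\inf_{x\in C}\{f(x)+\alpha g(x)\}.$$

**Corollary 4.1** ([7, Theorem 4.4])

(a) *We have $\psi(a)=\mu(1+a)^2$ for $a\ge-1$, and $\psi(a)=+\infty$ for $a<-1$. Thus $\operatorname{epi}\psi=\mathcal F$, and $\psi$ is convex exactly when $\mu\ge0$.*

(b) *The sets $\mathcal F$ and $F(C)$ are closed.*

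(c) *If $\mu\ge0$, then $-2\mu$ is the unique solution of (2), and*

$$\theta(\alpha)=\begin{cases}-\alpha&\text{if }\alpha\ge0,\\ -\alpha-\alpha^2/(4\mu)&\text{if }\alpha<0,\ \mu>0,\\ -\infty&\text{if }\alpha<0,\ \mu=0.\end{cases}$$

*Proof* Part (a) and the closedness of $\mathcal F$ are read off from (9). Since $K$ is compact and convex, $f(K)$ is an interval $[\mu,M]$. By homogeneity,

$$F(C)=\{(a,r):\ a\ge-1,\ \mu(1+a)^2\le r\le M(1+a)^2\},$$

which is closed. Finally, (9) with $t=1+a$ gives $\theta(\alpha)=\inf_{t\ge0}\{\mu t^2+\alpha(t-1)\}$. For $\mu\ge0$ this is the function displayed in (c), whose only maximizer is $-2\mu$. □

**Corollary 4.2** (Strict S-lemma, [7, Theorem 4.6]) *One has $f>0$ on $K$ if and only if there is $\alpha\ne0$ such that $f+\alpha g>0$ on $C$.*

*Proof* If $f>0$ on $K$, then $\mu=f(\bar x)>0$, and (8) shows that $\alpha=-2\mu$ works. The converse holds because $g=0$ on $K$. □
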